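# The size of the tuning-free quantile correlation test: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work revisits the main theorem of Xu and An (2024), according to which a multiplier bootstrap test based on maximal quantile correlations has asymptotically exact size. As stated, that theorem is false: under its assumptions the size can tend to one. Under exactly the same assumptions, we approximate the size by the probability that a randomly shifted Gaussian vector leaves a cube. This gives a necessary and sufficient condition for the published conclusion. It also recovers that conclusion, over the whole published range of dimensions, under a local centering condition whose rate cannot be relaxed. The proof conditions on the sample quantile, after which the statistic is a sum of independent vectors. It uses no empirical process theory, and the one Gaussian approximation lemma it needs is proved in full.

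**Keywords** Conditioning · High dimension · Lindeberg method · Multiplier bootstrap · Quantile correlation

## 1 Introduction

A first question in quantile regression is whether any predictor matters at all. Consider a continuous response $Y$, predictors $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ and a fixed level $\tau\in(0,1)$, with $p$ growing with the sample size $n$. For the loss $\rho_\tau(u)=u\{\tau-I(u\le0)\}$, the marginal regression coefficients are

$$(\alpha_{\tau,k},\theta_{\tau,k})=\arg\min_{y,\theta}E\{\rho_\tau(Y-y-\theta X_k)-\rho_\tau(Y)\},\tag{1}$$

and the hypothesis of interest is

$$H_0:\ \theta_{\tau,1}=\dots=\theta_{\tau,p}=0.\tag{2}$$

Wang et al. (2018) tested (2) in fixed dimension by adaptive resampling. Xu and An (2024) proposed to take the largest of the sample quantile correlations of Li et al. (2015) and to calibrate it with Gaussian multipliers. Their Theorem 1 asserts that the size tends to the nominal level. Their argument rests on the Gaussian approximation theory of Chernozhukov et al. (2013). Their appendix lists three further tools: an exponential bound for estimated quantile scores, a maximal inequality for VC-type classes, and a Fuk–Nagaev inequality. We know of no other proof.

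We replace this machinery by a conditioning argument. The argument also exposes a term that the bootstrap misses, so **the published statement cannot be proved as it stands**. Our contributions are the following.

- Under the published assumptions alone, we give a short, self-contained approximation of the size and characterize when the published conclusion holds.
- We prove that conclusion under an explicit local centering condition, for both types of design, for arbitrary dependence among the predictors, and with no further restriction on $p$.
- We give counterexamples to the published statement, and show that the rate in the centering condition is sharp.

Two earlier works are closely related to the correction. First, for a single predictor, the limiting variance in Li et al. (2015, Theorem 1) involves the conditional mean of the predictor given that $Y$ equals its $\tau$th quantile. The missing term is the high-dimensional form of this effect. Second, for a different statistic, Zhang et al. (2018) assume local quantile independence and report inflated sizes when it fails. Conditioning on order statistics is itself classical; see Stigler (1973) for trimmed means and Bhattacharya (1974) for induced order statistics.

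Section 2 describes the test and the conditioning. Section 3 states the main result, Sect. 4 presents the counterexamples, and Sect. 5 concludes. All proofs are in the appendices.

## 2 Methodology

For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. We write $a_n\lesssim b_n$ when $a_n\le Cb_n$ with $C$ independent of $n$ and $p$. Throughout, $n,p\ge2$, $\kappa=\tau(1-\tau)$ and $L=\log(pn)$. The standard normal tail function is $\bar\Phi$, and $\bar\Phi(z_\alpha)=\alpha$. The data $(Y_i,\mathbf x_i)$, $1\le i\le n$, are independent copies of $(Y,\mathbf x)$, whose law may depend on $n$.

### 2.1 A brief review of the test

Let $m=\lceil n\tau\rceil$, let $\widehat Q_\tau$ be the $m$th smallest response, and put $\widehat\psi_i=\tau-I(Y_i\le\widehat Q_\tau)$. Let $\overline X_k$ and $\widehat\sigma_k^2$ be the sample mean and variance of the $k$th predictor, both with divisor $n$. The statistic and its bootstrap version are

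$$\widehat S_\tau=\max_k\frac{|\sum_i\widehat\psi_i(X_{ik}-\overline X_k)|}{n\kappa^{1/2}\widehat\sigma_k},\qquad
\widehat S^*_\tau=\max_k\frac{|\sum_ie_i\widehat\psi_i(X_{ik}-\overline X_k)|}{n\kappa^{1/2}\widehat\sigma_k},$$

where the $e_i$ are independent $N(0,1)$ variables, independent of the data. With $\mathbb P^*$ denoting probability given the data, the critical value and the rejection probability are

$$c_{\tau,\alpha}=\inf\{t:\mathbb P^*(n^{1/2}\widehat S^*_\tau>t)\le\alpha\},\qquad P_n(\alpha)=\mathbb P(n^{1/2}\widehat S_\tau>c_{\tau,\alpha}).$$

### 2.2 Conditioning on the sample quantile

Let $\sigma_k^2=\mathrm{var}(X_k)$, $Z_k=(X_k-EX_k)/\sigma_k$ and $\mathbf z=(Z_1,\dots,Z_p)^{\mathrm T}$. The distribution function $F_Y$ is continuous, so $U=F_Y(Y)$ is uniform. Let $V$ be the $m$th smallest of $U_1,\dots,U_n$. It has the $\mathrm{Beta}(m,n-m+1)$ law, so $V-\tau=O_P(n^{-1/2})$.

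Almost surely $\widehat\psi_i=\tau-I(U_i\le V)$ and $\sum_i\widehat\psi_i=n\tau-m$. Hence

$$(n\kappa)^{-1/2}\sum_i\widehat\psi_i(\mathbf z_i-\overline{\mathbf z})=(n\kappa)^{-1/2}\sum_i\{m/n-I(U_i\le V)\}\mathbf z_i.\tag{3}$$

Let $\mathbf T$ be the right side with the single term having $U_i=V$ removed.

Now condition on $V=u$, on the index attaining it, and on the set of indices below it. This restricts each remaining observation separately, either to $\{U_i<u\}$ or to $\{U_i>u\}$. Thus, given $V=u$, the vector $\mathbf T$ is a weighted sum of independent vectors, of which $m-1$ have the law of $\mathbf z$ given $U<u$ and $n-m$ have the law of $\mathbf z$ given $U>u$.

### 2.3 The approximating probability

The conditional mean and covariance of $\mathbf T$ will be close to $n^{1/2}\mathbf q(u)$ and $\boldsymbol\Theta$, where

$$\mathbf q(u)=-\kappa^{-1/2}E\{\mathbf zI(U\le u)\},\qquad\boldsymbol\Theta=\kappa^{-1}E(\psi^2\mathbf z\mathbf z^{\mathrm T}),\qquad\psi=\tau-I(U\le\tau).\tag{4}$$

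Note that $\kappa\le\Theta_{kk}\le\kappa^{-1}$. Let $\mathbf g\sim N(\mathbf 0,\boldsymbol\Theta)$ be independent of $V$, and choose $c(\alpha)$ with $\mathbb P\{\|\mathbf g\|_\infty>c(\alpha)\}=\alpha$. Define

$$\boldsymbol\Delta=n^{1/2}\mathbf q(V),\qquad R_n(\alpha)=\mathbb P\{\|\mathbf g+\boldsymbol\Delta\|_\infty>c(\alpha)\}.$$

The bootstrap reproduces $\mathbf g$ but not $\boldsymbol\Delta$. The null hypothesis gives $\mathbf q(\tau)=\mathbf 0$, which is not enough to make $\boldsymbol\Delta$ small.

## 3 Theoretical properties

The assumptions of Xu and An (2024) are as follows.

(C1). Either $\sup_{\|\mathbf a\|_2\le1}E\exp\{(\mathbf a^{\mathrm T}\mathbf x)^2/C\}=O(1)$ for a fixed $C$ (the sub-Gaussian case), or $\max_{i,k}|X_{ik}|=O(K_n)$ for some $K_n\ge1$ (the bounded case).

(C2). The variances $\sigma_k^2$ lie in a fixed compact subset of $(0,\infty)$.

(C3). $F_Y$ is continuous. Near the $\tau$th quantile it has a continuous derivative that is bounded away from zero and infinity.

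(C4). Near that quantile, each conditional density $f_{Y|X_k}$ is uniformly integrable.

Their growth condition is

$$v^{1/3}\{1\vee\log(p/v)\}^{2/3}\ \vee\ \zeta\{1\vee\log(p/\zeta)\}^{1/2}\ \vee\ (K_0^2L^7/n)^{1/6}\to0.\tag{5}$$

In the bounded case, $v\asymp n^{-1}K_n^2\log p\vee n^{-1/2}K_n^2\log^{1/2}p$, $\zeta\asymp n^{-1/4}K_n^3\log^{3/4}p$ and $K_0=K_n$. In the sub-Gaussian case, $v\asymp n^{-1/2}\log p\vee n^{-1}L\log p$, $\zeta\asymp n^{-3/2}L^{3/2}\log^2p$ and $K_0=1$.

They assert that $H_0$ and these assumptions imply $P_n(\alpha)\to\alpha$. What the assumptions do imply is the following.

**Theorem 1** *Suppose that $H_0$, (C1)–(C4) and (5) hold. For fixed $\alpha\in(0,1)$ and $0<\eta<\min(\alpha,1-\alpha)$, as $n,p\to\infty$,*

$$R_n(\alpha-\eta)-o(1)\le P_n(\alpha)\le R_n(\alpha+\eta)+o(1).\tag{6}$$

Of (C3) and (C4), the proof uses only the continuity of $F_Y$. To remove the shift, put $\boldsymbol\mu(u)=E(\mathbf z\mid U=u)$ and consider the following local centering condition.

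(LC). For every fixed $A>0$, $\ \sup_{|u-\tau|\le An^{-1/2}}\|\boldsymbol\mu(u)\|_\infty=o\{(\log p)^{-1/2}\}$.

**Corollary 1** *Under the assumptions of Theorem 1:*

(i) *$P_n(\alpha)\to\alpha$ for every $\alpha$ if and only if $R_n(\alpha)\to\alpha$ for every $\alpha$.*

(ii) *If $\|\boldsymbol\Delta\|_\infty=o_P\{(\log p)^{-1/2}\}$, and in particular if (LC) holds, then $P_n(\alpha)\to\alpha$ for every $\alpha$.*

(iii) *In all cases, $\liminf P_n(\alpha)\ge\alpha$.*

Part (i) identifies all the sequences of distributions for which the published theorem is true. Condition (LC) holds when $Y$ is independent of each $X_k$, as in the null model simulated by Xu and An (2024). It holds when (2) is true at all levels in a fixed neighborhood of $\tau$, because $\mathbf q$ then vanishes there. It also holds when $\boldsymbol\mu(\tau)=\mathbf 0$ and the coordinates of $\boldsymbol\mu$ are uniformly Lipschitz near $\tau$.

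## 4 Counterexamples

Take $\tau=1/2$. For $0<a<1$ and positive integers $\omega_k$, let $(Y,\mathbf x)$ have the density

$$2^{-p}\prod_{k=1}^p\{1+ax_k\cos(2\pi\omega_ky)\}\qquad\text{on }[0,1]\times[-1,1]^p.\tag{7}$$

This density is invariant under $y\mapsto1-y$. Therefore even the conditional median of $Y$ given the whole vector $\mathbf x$ is constant.

**Theorem 2** *Let $p\to\infty$ with $L^7=o(n)$. Model (7) satisfies $H_0$, (C1)–(C4) and (5). For every $\alpha\in(0,1)$ the following hold.*

(a) *If $a=1/2$ and all $\omega_k=1$, then $P_n(\alpha)\to2\bar\Phi(z_{\alpha/2}/\sqrt3)>\alpha$.*

(b) *If $a=1/2$, $\omega_k=2^k$ and $4^p=o(n)$, then the predictors are independent and uniform on $[-1,1]$, and $P_n(\alpha)\to1$.*

(c) *If $a=(\log p)^{-1/2}$, with $\omega_k$ and $p$ as in (b), then for $N\sim N(0,1)$,*

$$P_n(\alpha)\to1-E\big\{(1-\alpha)^{\cosh(\sqrt{2/3}\,N)}\big\}>\alpha.$$

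In (a), a nominal 5% test has limiting size about 25.8%, at every permitted growth rate of $p$. The design in (b) is both bounded and sub-Gaussian, so the published theorem fails under each alternative in (C1). In (c), $\|\boldsymbol\mu(u)\|_\infty\le(3\log p)^{-1/2}$ for all $u$, so the $o$ in (LC) cannot be replaced by $O$.

The source of the failure can be checked independently. In model (7), Theorem 1 of Li et al. (2015) gives each fixed, $n^{1/2}$-scaled sample quantile correlation the limiting variance $1+a^2/3$. Its bootstrap variance is exactly $1$, because $\widehat\psi_i^2=\kappa$.

## 5 Discussion

Conditioning on $V$ removes the need to compare the statistic with a version based on the true quantile. There is then no empirical process remainder to bound, and the effect of estimating the quantile appears as a conditional mean. The same lemma handles both the statistic and its bootstrap version.

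Our comparison with the original proof is based on the tools listed in the published article. We have not examined its online supplement, and do not identify the step there that fails. We do not treat the article's results on power or on censored responses.

## Appendix A: A necessary lemma

The following lemma is known in substance. Part (a) is the inequality of Nazarov (2003), and part (b) combines bounds of the type in Chernozhukov et al. (2013, 2015). The proof of (a) follows the integration by parts in Chernozhukov and Koike (2026, Theorem 1), which has a discrete counterpart in He and Cheng (2026, Lemma 3.1); we keep the smoothing parameter finite and so need no limiting argument. The proof of (b) is Lindeberg's method with a smooth maximum (Chatterjee 2005), using the stability of its weights as in Chernozhukov et al. (2013). Jensen's inequality takes the place of truncation.

**Lemma 1** *Let $\ell=\log(2p)$ and $\mathbf g\sim N(\mathbf 0,\boldsymbol\Theta)$, where $\boldsymbol\Theta$ is any covariance matrix with $b^{-1}\le\Theta_{kk}\le b$. The following bounds hold for all $\mathbf d\in\mathbb R^p$ and $t\in\mathbb R$, with constants depending only on $b$.*

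(a) *For $\epsilon>0$, $\ \mathbb P(|\,\|\mathbf g+\mathbf d\|_\infty-t|\le\epsilon)\lesssim\epsilon\ell^{1/2}$.*

(b) *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ be independent centered vectors with $E\xi_{ik}^2\le b$ and $E(|\xi_{ik}|^3e^{|\xi_{ik}|/D})\le D$, where $D\ge1$. Put $\mathbf W=n^{-1/2}\sum_i\boldsymbol\xi_i$ and $\delta=\|\mathrm{cov}(\mathbf W)-\boldsymbol\Theta\|_\infty$. Then*

$$|\mathbb P(\|\mathbf W+\mathbf d\|_\infty\le t)-\mathbb P(\|\mathbf g+\mathbf d\|_\infty\le t)|\lesssim\gamma:=(\delta\ell^2)^{1/3}+(D^2\ell^7/n)^{1/8}.$$

*Proof* Append to each vector its negative, so that the norm becomes the largest of $2p$ coordinates. Put $\beta=\ell/\epsilon$ and

$$M(\mathbf w)=\max_j(w_j+d_j-t),\qquad F(\mathbf w)=\beta^{-1}\log\sum_je^{\beta(w_j+d_j-t)}.$$

Then $M\le F\le M+\epsilon$. The gradient $\boldsymbol\pi=\nabla F$ is a probability vector, and $\partial_l\pi_j=\beta\pi_j\{I(j=l)-\pi_l\}$.

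(a) Let $h(s)=2+\tanh(s/\epsilon)$, so that $0<h'\le1/\epsilon\le\beta h$. With $F$ and $\boldsymbol\pi$ evaluated at $\mathbf g$, Gaussian integration by parts gives

$$E\{h(F)\boldsymbol\pi^{\mathrm T}\mathbf g\}=E\Big[h'(F)\boldsymbol\pi^{\mathrm T}\boldsymbol\Theta\boldsymbol\pi+\beta h(F)\Big\{\sum_j\pi_j\Theta_{jj}-\boldsymbol\pi^{\mathrm T}\boldsymbol\Theta\boldsymbol\pi\Big\}\Big]\ge b^{-1}Eh'(F).$$

Here the term in braces is nonnegative because $2\Theta_{jl}\le\Theta_{jj}+\Theta_{ll}$, which allows $\beta h$ to be replaced by $h'$. The left side is at most $3E\|\mathbf g\|_\infty\le3(2b\ell)^{1/2}$. On $\{|M|\le\epsilon\}$ we have $|F|\le2\epsilon$, and so $h'(F)\ge1/(\epsilon\cosh^22)$. This proves (a).

(b) Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $f=\chi(F/\epsilon)$ satisfies

$$I(M\le0)\le f\le I(M\le2\epsilon),\qquad\sum_{j,l}|\partial_j\partial_lf|\lesssim\ell\epsilon^{-2}.\tag{8}$$

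The first three derivatives of $s\mapsto F(\mathbf w+s\mathbf y)$ are the mean, $\beta$ times the variance, and $\beta^2$ times the third central moment of the numbers $y_j$ under the weights $\boldsymbol\pi(\mathbf w+s\mathbf y)$. By convexity of $x\mapsto1/x$,

$$\pi_j(\mathbf w+s\mathbf y)=\frac{\pi_j(\mathbf w)e^{\beta sy_j}}{\sum_l\pi_l(\mathbf w)e^{\beta sy_l}}\le\sum_l\pi_j(\mathbf w)\pi_l(\mathbf w)e^{\beta s(y_j-y_l)}.$$

For $0\le s\le1$ we also have $|y_j|^3e^{\beta s(y_j-y_l)}\le|y_j|^3e^{2\beta|y_j|}+|y_l|^3e^{2\beta|y_l|}$. The chain rule therefore gives

$$\Big|\frac{d^3}{ds^3}f(\mathbf w+s\mathbf y)\Big|\lesssim\frac{\ell^2}{\epsilon^3}\sum_j\pi_j(\mathbf w+s\mathbf y)|y_j|^3\le\frac{2\ell^2}{\epsilon^3}\sum_j\pi_j(\mathbf w)|y_j|^3e^{2\beta|y_j|}.$$

Suppose that $2\beta D\le n^{1/2}$. Let $\boldsymbol\xi$ be one of the $\boldsymbol\xi_i$, or a centered Gaussian vector with variances at most $b$. For a random $\mathbf w$ independent of $\boldsymbol\xi$, Taylor's formula yields

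$$Ef(\mathbf w+n^{-1/2}\boldsymbol\xi)=Ef(\mathbf w)+\frac1{2n}E\,\mathrm{tr}\{\nabla^2f(\mathbf w)\,\mathrm{cov}(\boldsymbol\xi)\}+O(D\ell^2\epsilon^{-3}n^{-3/2}).$$

Replace the $\boldsymbol\xi_i$, one at a time, by independent centered Gaussian vectors with the same covariances. The second-order terms cancel. The resulting sum has the law of a normalized sum of $n$ independent $N\{\mathbf 0,\mathrm{cov}(\mathbf W)\}$ vectors. Replace these, one at a time, by $N(\mathbf 0,\boldsymbol\Theta)$ vectors, bounding the second-order differences by (8). Altogether,

$$|Ef(\mathbf W)-Ef(\mathbf g)|\lesssim\delta\ell\epsilon^{-2}+D\ell^2\epsilon^{-3}n^{-1/2}.\tag{9}$$

We may assume $\gamma\le1/2$. Take $\epsilon=\gamma\ell^{-1/2}$. Then $2\beta Dn^{-1/2}\le2\gamma^3\le1$, and the right side of (9) is at most $2\gamma$. Apply (8) and (9) at the thresholds $t$ and $t-2\epsilon$, and use (a). $\square$

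## Appendix B: Proofs of the main results

### B.1 Proof of Theorem 1

*Step 1: consequences of the assumptions.* The objective in (1) is differentiable at $(y,0)$ for every $y$, by dominated convergence and $\mathbb P(Y=y)=0$. Under $H_0$, its first-order conditions at $y=\alpha_{\tau,k}$ read $F_Y(y)=\tau$ and $E[\{\tau-I(Y\le y)\}X_k]=0$. Then $I(Y\le y)=I(U\le\tau)$ almost surely, and so $\mathbf q(\tau)=\mathbf 0$.

Let $B\ge1$ be a sufficiently large constant multiple of $K_0$, and put $r=B^2Ln^{-1/2}$. We claim that

$$\max_kE(Z_k^2e^{Z_k^2/B^2})=O(1),\qquad B^2L^7=o(n),\qquad rL^2\to0.\tag{10}$$

The first claim follows from (C1) and (C2); in the bounded case, use $|Z_k|\le B$ and $EZ_k^2=1$. The second is part of (5). The third says $K_0^4L^6=o(n)$, which is clear when $K_0=1$. In the bounded case, (5) gives $K_n^{12}\log^5p=o(n)$ and $K_n^2\log^7p=o(n)$. Their geometric mean gives $K_n^7\log^6p=o(n)$, and the former gives $K_n^4\log^6n=o(n^{1/3}\log^6n)$. This proves (10).

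*Step 2: the critical value.* By (10), $Ee^{Z_k^2/B^2}=O(1)$ uniformly in $k$, so a union bound gives

$$\max_{i,k}Z_{ik}^2=O_P(B^2L).\tag{11}$$

Let $\xi$ be any of the variables $Z_k$, $Z_k^2$, $\psi^2Z_kZ_l$, with sample mean $\overline\xi$. Then $Ee^{|\xi|/B^2}=O(1)$. The inequality $e^x\le1+x+x^2e^{|x|}$ and independence give, for large $n$,

$$E\exp\{\pm n^{1/2}(\overline\xi-E\xi)/B^2\}\le(1+C/n)^n\le e^C.$$

By another union bound, the largest of these $O(p^2)$ deviations $|\overline\xi-E\xi|$ is $O_P(r)$. In particular, with $s_k=\widehat\sigma_k/\sigma_k$,

$$\|\overline{\mathbf z}\|_\infty+\max_k|s_k-1|=O_P(r).\tag{12}$$

Given the data, $n^{1/2}\widehat S_\tau^*$ is the maximum norm of a $N(\mathbf 0,\widehat{\boldsymbol\Theta})$ vector, where

$$\widehat\Theta_{kl}=(n\kappa s_ks_l)^{-1}\sum_i\widehat\psi_i^2(Z_{ik}-\overline Z_k)(Z_{il}-\overline Z_l).$$

By (12), omitting the centering and the factors $s_k,s_l$ changes this matrix by $O_P(r)$ in $\|\cdot\|_\infty$. Next, $\widehat\psi_i$ differs from $\psi_i=\tau-I(U_i\le\tau)$ for exactly $|m-\sum_iI(U_i\le\tau)|=O_P(n^{1/2})$ indices. By (11), replacing $\widehat\psi_i$ by $\psi_i$ also costs $O_P(r)$. Hence $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_\infty=O_P(r)$.

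Apply Lemma 1(b) given the data, with $\boldsymbol\xi_i\sim N(\mathbf 0,\widehat{\boldsymbol\Theta})$ and a constant $D$. By (10),

$$\sup_t|\mathbb P^*(n^{1/2}\widehat S_\tau^*>t)-\mathbb P(\|\mathbf g\|_\infty>t)|=o_P(1).$$

Thus, with probability tending to one,

$$c(\alpha+\eta)\le c_{\tau,\alpha}\le c(\alpha-\eta).\tag{13}$$

*Step 3: the statistic given $V$.* Fix $A$ and let $|u-\tau|\le An^{-1/2}$. The bounds in this step are uniform over such $u$ and over coordinates, for large $n$. Let $J$ be the event that $U$ lies between $\tau$ and $u$. Splitting at $Z_k^2=B^2L$ and using (10), we get

$$E\{Z_k^2I(J)\}\le B^2L|u-\tau|+Ce^{-L}\lesssim r.$$

Hence $E\{|Z_kZ_l|I(J)\}\lesssim r$. Also $\|\mathbf q(u)\|_\infty\lesssim r$, because $\mathbf q(\tau)=\mathbf 0$ and $|Z_k|\le1+Z_k^2$.

The two laws in Sect. 2.2 have means $-\kappa^{1/2}\mathbf q(u)/u$ and $\kappa^{1/2}\mathbf q(u)/(1-u)$, both $O(r)$. The ratios $(m-1)/(nu)$ and $(n-m)/\{n(1-u)\}$ are $1+O(n^{-1/2})$. Adding the means and covariances of the independent summands therefore gives

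$$\begin{aligned}
E(\mathbf T\mid V=u)&=\{1+O(n^{-1/2})\}\,n^{1/2}\mathbf q(u)=n^{1/2}\mathbf q(u)+O(r),\\
\mathrm{cov}(\mathbf T\mid V=u)&=\kappa^{-1}E[\{\tau-I(U\le u)\}^2\mathbf z\mathbf z^{\mathrm T}]+O(n^{-1/2}+r^2)=\boldsymbol\Theta+O(r).
\end{aligned}$$

Given $V=u$, write the centered $\mathbf T$ as $n^{-1/2}\sum_i\boldsymbol\xi_i$, with one summand equal to zero. Then $|\xi_{ik}|\le\kappa^{-1/2}(1+|Z_{ik}|)$. Conditioning on $U<u$ or $U>u$ increases nonnegative expectations by at most a constant factor. So $E\xi_{ik}^2=O(1)$ and, for $D\ge\kappa^{-1/2}B$,

$$E(|\xi_{ik}|^3e^{|\xi_{ik}|/D})\lesssim1+E(|Z_k|^3e^{|Z_k|/B})\lesssim B,$$

by (10) and $se^s\le e^{1+s^2}$.

Thus Lemma 1(b) applies with $D$ a large constant multiple of $B$, and Lemma 1(a) absorbs the $O(r)$ error in the mean:

$$\sup_t\big|\mathbb P(\|\mathbf T\|_\infty>t\mid V=u)-\mathbb P\{\|\mathbf g+n^{1/2}\mathbf q(u)\|_\infty>t\}\big|\lesssim(rL^2)^{1/3}+(B^2L^7/n)^{1/8}+rL^{1/2}.$$

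The right side tends to zero by (10). Integrate over $u$, and let $n\to\infty$ and then $A\to\infty$. Since $V-\tau=O_P(n^{-1/2})$,

$$\sup_t|\mathbb P(\|\mathbf T\|_\infty>t)-\mathbb P(\|\mathbf g+\boldsymbol\Delta\|_\infty>t)|\to0.\tag{14}$$

*Step 4: conclusion.* By (3), (11) and (12),

$$n^{1/2}\widehat S_\tau=\{1+O_P(r)\}\|\mathbf T\|_\infty+O_P(r).$$

Markov's inequality gives $0\le c(\alpha\pm\eta)\lesssim L^{1/2}$, and (10) gives $rL^{1/2}=o(1/L)$. So (13) implies

$$\mathbb P\{\|\mathbf T\|_\infty>c(\alpha-\eta)+1/L\}-o(1)\le P_n(\alpha)\le\mathbb P\{\|\mathbf T\|_\infty>c(\alpha+\eta)-1/L\}+o(1).$$

Replace $\mathbf T$ by $\mathbf g+\boldsymbol\Delta$ using (14). Lemma 1(a), applied given $V$, removes the terms $\pm1/L$ at a cost of $O(L^{-1/2})$. This proves (6). $\square$

### B.2 Proof of Corollary 1

Applying (6) at the levels $\alpha\pm\eta$, for small $\eta$, gives

$$P_n(\alpha-\eta)-o(1)\le R_n(\alpha)\le P_n(\alpha+\eta)+o(1).$$

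Let $n\to\infty$ and then $\eta\downarrow0$, here and in (6), to obtain (i).

For (ii), choose $\epsilon_n=o\{(\log p)^{-1/2}\}$ with $\mathbb P(\|\boldsymbol\Delta\|_\infty>\epsilon_n)\to0$. Lemma 1(a) then gives $R_n(\alpha)\to\alpha$, and (i) applies. Condition (LC) implies the stated bound on $\boldsymbol\Delta$ because $\boldsymbol\Delta=-(n/\kappa)^{1/2}\int_\tau^V\boldsymbol\mu(u)\,du$.

For (iii), and only here, we use the inequality of Anderson (1955): $\mathbb P(\mathbf g+\mathbf d\in K)\le\mathbb P(\mathbf g\in K)$ for a centered Gaussian $\mathbf g$, a fixed $\mathbf d$ and a closed convex set $K=-K$. It gives $R_n(\alpha-\eta)\ge\alpha-\eta$, and (6) completes the proof. $\square$

### B.3 Proof of Theorem 2

In model (7), $Y=U$ is uniform on $[0,1]$, each $X_k$ is uniform on $[-1,1]$, and the $X_k$ are independent given $Y$. The conditional density $f_{Y|X_k}(y\mid x)=1+ax\cos(2\pi\omega_ky)$ lies in $(0,2)$ and has the unique median $1/2$. Hence $(1/2,0)$ is the unique minimizer in (1). So $H_0$ and (C1)–(C4) hold with $K_n=1$, and $L^7=o(n)$ implies both versions of (5).

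Direct integration gives

$$\mu_k(u)=\frac a{\sqrt3}\cos(2\pi\omega_ku),\qquad q_k(u)=-\frac{a\sin(2\pi\omega_ku)}{\sqrt3\,\pi\omega_k}.$$

In each of the three cases, the $\omega_k$ have a common parity and $\max_k\omega_k=o(n^{1/2})$. Therefore, uniformly in $k$,

$$\Delta_k=\frac a{\sqrt3}N_n\{1+o_P(1)\},\qquad N_n=(-1)^{\omega_1+1}\,2n^{1/2}(V-1/2),\tag{15}$$

and $N_n\to N(0,1)$ in distribution by the central limit theorem for a uniform sample median.

Since $\psi^2=\kappa$, the matrix $\boldsymbol\Theta$ is the correlation matrix of $\mathbf x$. In (a), its off-diagonal entries all equal $\rho=\int_0^1\mu_1^2=a^2/6$.

In (b) and (c), (7) is a classical Riesz product in $y$. No nonempty signed sum of distinct powers of two vanishes, so every nonempty product of distinct factors $\cos(2\pi2^ky)$ integrates to zero. Expanding (7) shows that $\mathbf x$ has density $2^{-p}$. The predictors are thus independent, $\mathbf x$ is sub-Gaussian by Hoeffding's inequality, and the off-diagonal entries of $\boldsymbol\Theta$ equal $\rho=0$.

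For (a) and (b), write $g_k=\rho^{1/2}G_0+(1-\rho)^{1/2}G_k$ with independent standard normal $G_0,\dots,G_p$. Over $1\le k\le p$, both $\max_kG_k$ and $-\min_kG_k$ equal $(2\log p)^{1/2}+o_P(1)$. With $\lambda_p=\{2(1-\rho)\log p\}^{1/2}$, (15) gives

$$\|\mathbf g\|_\infty=\lambda_p+\rho^{1/2}|G_0|+o_P(1),\qquad\|\mathbf g+\boldsymbol\Delta\|_\infty=\lambda_p+|\rho^{1/2}G_0+aN_n/\sqrt3|+o_P(1).$$

Consequently $c(\alpha)=\lambda_p+\rho^{1/2}z_{\alpha/2}+o(1)$, and

$$R_n(\alpha)\to\mathbb P\{(\rho+a^2/3)^{1/2}|N|>\rho^{1/2}z_{\alpha/2}\}.$$

This limit is $2\bar\Phi(z_{\alpha/2}/\sqrt3)$ in (a) and $1$ in (b).

For (c), write $c=c(\alpha)$. From $\{1-2\bar\Phi(c)\}^p=1-\alpha$ we get $2p\bar\Phi(c)\to-\log(1-\alpha)$ and $c\sim(2\log p)^{1/2}$. By (15), $c\Delta_k=\sqrt{2/3}\,N_n+o_P(1)$ uniformly in $k$. Mills' ratio gives $\bar\Phi(c-w/c)/\bar\Phi(c)\to e^w$ uniformly for bounded $w$. Hence, by bounded convergence,

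$$1-R_n(\alpha)=E\prod_k\{1-\bar\Phi(c-\Delta_k)-\bar\Phi(c+\Delta_k)\}\to E\big\{(1-\alpha)^{\cosh(\sqrt{2/3}\,N)}\big\}<1-\alpha.$$

In all three cases the limit of $R_n(\alpha)$ is continuous in $\alpha\in(0,1)$. By (6), $P_n(\alpha)$ has the same limit. $\square$
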